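# The Price of Nested Mappings for Probabilistic Shaping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-uniform mappings are studied under the constraint that the mapping for $M+1$ symbols extends the mapping for $M$ symbols. For every channel with finite alphabets, a greedy nested family is shown to be within $0.887$ nats of the optimal mapping for all $M$ simultaneously. For finitely many large sizes in fixed ratios, the worst-case price of nesting is characterized exactly. For the sizes $M$ and $2M$, it tends to $\frac16\log\frac{27}{4}$ nats. For the additive white Gaussian noise (AWGN) channel, the best polynomial exponent with which a nested family approaches capacity along all $M$ is found in closed form. At every signal-to-noise ratio, this exponent lies strictly between 1 and 2 and is exceeded by mappings that are not nested.

## I. Introduction

A code designed for uniform inputs can be matched to a channel by Gallager's construction [2, p. 208], in which $M$ equiprobable symbols are mapped to the channel inputs by a lookup table. Böcherer [1] constructs the table whose input probability mass function (pmf) is closest in relative entropy to a target pmf; see also [3].

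His algorithm has a useful property that is not discussed in [1]. It adds one entry at a time and never revises an entry. A single table therefore serves every $M$: a system that changes the size of its code alphabet just reads a longer or shorter prefix. For relative entropy, this *nesting* is free. However, relative entropy only bounds the loss of mutual information from above. This leads to two questions.

- **Q1** How much mutual information does nesting cost on the worst channel?
- **Q2** How fast can the prefixes of one table approach the AWGN capacity?

Nested solutions have been studied for other objectives, for instance in facility location [4]. Barman and Fawzi [5] show that a greedily grown code attains a fraction $1-1/e$ of the optimal one-shot success probability. Egger *et al.* [6] select input symbols to maximize capacity. They observe that this objective is not submodular, so the usual guarantees for greedy algorithms do not apply. We know of no earlier treatment of Q1 or Q2.

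For Q1, we show that one greedy table loses at most $2\log2-\frac12$ nats, and at most a fraction $O(1/\log M)$ of the optimum, at every size (Prop. 1). For finitely many large sizes in fixed ratios, we identify the worst channels (Prop. 2). In particular, extending a large mapping by one bit costs $0.459$ bits in the worst case (Prop. 3). For Q2, we find the optimal exponent, which can be approached with equidistant constellations (Prop. 4). It is strictly smaller than an exponent available without nesting (Prop. 5).

Sec. II sets up the problem. Secs. III and IV treat Q1, and Secs. V and VI treat Q2.

## II. Problem Statement

### A. Tables

Logarithms are natural. Let $W(y|x)$ be a channel, with finite alphabets until Sec. V. A *mapping* is a list $S$ of inputs, with repetitions allowed. Its rate is $I(S)=\mathbb I(U;Y)$, where $U$ is a uniformly chosen position in $S$ and the entry at $U$ is transmitted. Define
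$$C_M=\max_{|S|=M}I(S).$$
A *table* is a sequence $x_1,x_2,\dots$ of inputs, with prefixes $S_M=(x_1,\dots,x_M)$. Its *loss* at size $M$ is $C_M-I(S_M)$. We write $L=\log M$ and denote concatenation of lists by $+$.

### B. Equivocation

Let $\phi(u)=u\log u$ and $g(u)=\phi(1+u)-\phi(u)$. The function $g$ is increasing and concave. Put
$$h(S)=|S|\,\mathbb H(U|Y)=\sum_y\Big[\phi\Big(\sum_{x\in S}W(y|x)\Big)-\sum_{x\in S}\phi\big(W(y|x)\big)\Big],\tag{1}$$
so that $I(S)=\log|S|-h(S)/|S|$. Each bracket in (1) is homogeneous of degree one in $W(y|\cdot)$. Since $\phi$ is convex, the increment $h(S+x)-h(S)$ does not decrease when entries are added to $S$.

Suppose $S=T_1+\dots+T_k$, and let $J$ indicate the part that contains $U$. The chain rule and $0\le\mathbb H(J|Y)\le\mathbb H(J)$ give
$$0\le h(S)-\sum_ih(T_i)\le\phi(|S|)-\sum_i\phi(|T_i|).\tag{2}$$

## III. One Table for All Sizes

**Algorithm 1.** Start with the empty list $S_0$. For $k=0,1,\dots$, append an input $x$ that maximizes $I(S_k+x)$.

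With $n$ inputs and $n'$ outputs, the first $M$ entries take $O(Mnn')$ operations.

### A. Absolute Loss

Let $O$ be an optimal mapping of size $M$. We average over $O$, as in the analysis of greedy algorithms in [7]:
$$\begin{aligned}h(S_{k+1})-h(S_k)&\overset{(a)}\le\frac1M\sum_{o\in O}[h(S_k+o)-h(S_k)]\\&\overset{(b)}\le\frac{h(S_k+O)-h(S_k)}M\overset{(c)}\le\frac{h(O)}M+g\Big(\frac kM\Big).\end{aligned}$$
Here (a) is the greedy choice, (b) uses the monotonicity of the increments, and (c) is (2). Summing over $k<M$ gives
$$C_M-I(S_M)\le\int_0^1g(u)\,du=2\log2-\tfrac12.$$

### B. Relative Loss

For weak channels, a relative bound is more useful. Let $M\ge3$ and let $q$ be the output pmf of $O$. For an output $y$ with $q(y)>0$, put
$$w_o=\frac{W(y|o)}{q(y)}\in[0,M],\qquad v=\sum_{x\in S_k}\frac{W(y|x)}{q(y)}.$$
Define $\omega_v(w)=(w+v)\log\frac{w+v}{1+v}-w+1$ and $E_v=\frac1M\sum_o\omega_v(w_o)$. Then $E_0\le L$ and $\sum_yq(y)E_0=C_M$.

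For $k\ge1$, let $G(v)=g(k)+g'(k)(v-k)-g(v)\ge0$. Step (a) and $\sum_yq(y)v\le k$ yield
$$(k+1)I(S_{k+1})-kI(S_k)\ge C_M-\sum_yq(y)\,[E_v-G(v)].\tag{3}$$

Let $\eta=\omega_v(M)/\omega_0(M)$. For $v>0$, the function $\eta\omega_0-\omega_v$ is first convex and then concave, has a double zero at 1, and vanishes at $M$. It is therefore nonnegative on $[0,M]$. Thus $E_v\le\eta E_0$, which is trivial for $v=0$.

We have $\eta\le1$ and $(L-1)\eta\le\log\frac{M+v}{1+v}$, so $L\eta\le1+\log\frac{M+v}{1+v}$. Also, $g(v)\le1+\log(1+v)$ implies $G(v)\ge\log\frac{k+1}{v+1}-1$. Using this last bound for $v<k$, and $G\ge0$ for $v\ge k$, we get
$$E_v-G(v)\le E_0\Big(\eta-\frac{G(v)}L\Big)\le\frac{E_0}L\Big(2+\log\frac{M+k}{k+1}\Big).$$
Insert this in (3). The resulting inequality also holds for $k=0$, where its right side is nonpositive. We sum over $k<M$ and use $\prod_{k<M}\frac{M+k}{k+1}\le4^M$. The case $M=2$ of the relative bound below is trivial, so we have shown the following.

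**Proposition 1.** *For every channel with finite alphabets and every $M\ge2$, the table of Algorithm 1 satisfies*
$$C_M-I(S_M)\le\min\Big\{2\log2-\frac12,\ \frac{2+\log4}{\log M}\,C_M\Big\}.$$

## IV. Optimal Nesting

Fix positive integers $r_1<\dots<r_k$ and consider the sizes $M_j=r_jN$. The price of nesting is
$$\Pi_N=\sup_W\ \min_{\text{tables}}\ \max_j\ [C_{M_j}-I(S_{M_j})],$$
where $W$ ranges over all channels with finite alphabets.

### A. Equivalent Problem

A *schedule* is a nonnegative $k\times k$ matrix $\theta$ such that $\theta_{ji}$ is nondecreasing in $j$ and $\sum_i\theta_{ji}r_i=r_j$. One may think of $\theta_{ji}$ as the number of copies of the $i$th optimal mapping within the $j$th prefix.

Let $B(u)$ be the random variable with mean $u$ and values in $\{\lfloor u\rfloor,\lfloor u\rfloor+1\}$. For $c\in\mathbb R^k$, define
$$\ell_j(c,\theta)=\frac1{r_j}\Big[\mathbb E\,\phi\Big(\sum_ir_iB(\theta_{ji})\Big)+\sum_i\theta_{ji}r_i(c_i-\log r_i)\Big]-c_j,$$
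where the variables $B(\theta_{ji})$ are independent.

**Proposition 2.** *For fixed $r_1,\dots,r_k$,*
$$\lim_{N\to\infty}\Pi_N=\sup_{c\in\mathbb R^k}\ \min_\theta\ \max_j\ \ell_j(c,\theta).$$

### B. Proof of Proposition 2

We use a convex order comparison, a tool applied to coverage problems in [8].

**Lemma 1.** *Let $O_i$ be lists of lengths $M_i$, and let $c_i=h(O_i)/M_i$. Form $S$ by taking each entry of $O_i$ with a random multiplicity distributed as $B(\theta_{ji})$. If the multiplicity vectors of the $k$ lists are independent, then $\mathbb E\,h(S)\le M_j(\ell_j(c,\theta)+c_j)$.*

*Proof.* Let $f$ be convex, let the $n_o$ be distributed as $B$, and let $w_o\ge0$. Jensen's inequality gives $\mathbb Ef(\sum w_on_o)\le\mathbb Ef(B\sum w_o)$. Apply this to (1), one list at a time. It shows that $\mathbb Eh(S)$ does not decrease if all entries of $O_i$ share one multiplicity $B_i$. In that case $S$ consists of whole copies of the lists, and (2) gives
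$$h(S)\le\sum_iB_ih(O_i)+\phi\Big(\sum_iB_iM_i\Big)-\sum_iB_i\phi(M_i).$$
Taking expectations proves the lemma. ∎

*Upper bound.* Given $W$, let the $O_i$ be optimal, define $c$ as in Lemma 1, and choose an optimal schedule for $c$. Give each entry $o$ of each $O_i$ an independent uniform variable $U_o\in[0,1)$. Include $o$ in the $j$th list $\lfloor\theta_{ji}+U_o\rfloor$ times. These $k$ lists are nested, so they can be arranged as prefixes of one table.

By (2), adding or deleting one entry changes $h$ by $O(\log N)$. By the Efron–Stein and Chebyshev inequalities, there is an outcome in which, for every $j$, the length is $M_j+O(\sqrt N)$ and $h$ exceeds its mean by at most $O(\sqrt N\log N)$. Passing to the prefixes of length exactly $M_j$ changes $h$ by the same order. By Lemma 1, the loss at $M_j$ is at most $\ell_j+o(1)$, uniformly in $W$.

*Lower bound.* Fix $c$. Adding a constant to all $c_i$ leaves $\ell_j$ unchanged, so assume $c_i\ge1$. We combine independent partitions of the output set, as in Feige's partition systems [9], with rare erasures.

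The inputs are the pairs $(i,u)$ with $1\le u\le M_i$. Input $(i,u)$ is erased with probability $\epsilon_i=c_i/\log N$. Otherwise, the output is a uniform element $y$ of $\prod_l\{1,\dots,M_l\}$ subject to $y_i=u$.

Take any table, and let $n_i(u)$ be the multiplicity of $(i,u)$ in $S_{M_j}$. The averages $\theta_{ji}=\sum_un_i(u)/M_i$ form a schedule. The erasure symbol contributes
$$\sum_i\theta_{ji}M_i\epsilon_i(\log N+O(1))=N\sum_i\theta_{ji}r_ic_i+o(N)$$
to (1). With $r_i'=(1-\epsilon_i)r_i$ and uniform $y$, the other outputs contribute
$$N\Big[\mathbb E\,\phi\Big(\sum_ir_i'n_i(y_i)\Big)-\sum_i\theta_{ji}\phi(r_i')\Big].$$
The $n_i(y_i)$ are independent integer variables with means $\theta_{ji}$. Among integer variables with a given mean, $B$ minimizes the expectation of every convex function. Hence $h(S_{M_j})/M_j\ge\ell_j+c_j-o(1)$, uniformly over tables.

The list of all inputs $(j,u)$ has $h/M_j=c_j+o(1)$. The loss at $M_j$ is thus at least $\ell_j-o(1)$. ∎

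### C. The Price of One More Bit

**Proposition 3.** *For every channel with finite alphabets and every $M$, some table loses at most*
$$\tfrac16\log\tfrac{27}4\approx0.318\text{ nats}\approx0.459\text{ bits}$$
*at both sizes $M$ and $2M$. No smaller constant holds for all such channels when $M$ is sufficiently large.*

*Proof.* Let $(r_1,r_2)=(1,2)$, $\Gamma=\log\frac{27}4$, $d=c_2-c_1$, $u=\theta_{11}$, and $v=\theta_{21}$. Then $u\le1$ and $u\le v\le2$, and
$$\ell_1=(1-u)\Big(d+\frac{\Gamma u}2\Big),\qquad\ell_2=\frac v2\Big(\Gamma-\frac{\Gamma v}2-d\Big)\quad\text{for }v\le1.$$

Let $R$ be a uniformly random half of $O_2$. We may start with $R$ and complete it to $O_2$, or start with $O_1$ and append $R$. Each table is optimal at one size. By Lemma 1, the expected losses at the other size are at most $d$ and $\Gamma/4-d/2$, respectively. One of these is at most $\Gamma/6$.

For the converse, apply Prop. 2 with $d=\Gamma/6$. Then
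$$\ell_1-\frac\Gamma6=\frac\Gamma6u(2-3u),\qquad\ell_2-\frac\Gamma6=\frac\Gamma{12}(3v-2)(1-v)\quad\text{for }v\le1.$$
This settles $u\le2/3$, and also $2/3\le v\le1$. On $[1,2]$, the only nonlinear term of $\ell_2$ is a positive multiple of $(v-1)(1-v/2)$, so $\ell_2$ is concave there. Its endpoint values are $\Gamma/6$ and $\log2-\Gamma/6>\Gamma/6$. ∎

## V. Overview: Nested Mappings for AWGN

Let $Y=\sqrt s\,X+Z$, with $Z\sim\mathcal N(0,1)$ and signal-to-noise ratio $s>0$. A table is now a real sequence. As in [1], each mapping may be rescaled. Let $\Delta_M$ be the gain that gives $S_M$ unit power, and define the gap to capacity
$$D_M=\tfrac12\log(1+s)-I(\Delta_MS_M).$$

### A. Previous Results

Without nesting, Abbe and Barron [10] obtain a gap of order at most $1/M$ with non-equidistant points. With unrestricted probabilities, Gauss quadrature gives a gap exponentially small in the number of points [11]. An amplitude limit $A$ costs $e^{-\Theta(A^2)}$ [12].

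In numerical integration, Sobol' and Owen compared consecutive sample sizes to limit the accuracy of extensible equal-weight rules; see [13]. Our converse builds on that idea. Scaled Gauss–Hermite rules similar to the one below are used for Gaussian kernels in [14], [15].

### B. The Nested Exponent

Define
$$\sigma=\sqrt{1+2s},\qquad a=\frac{1+s}{2\sigma}\log\frac{\sigma+1}{\sigma-1},\qquad\lambda=\frac s{1+2s},\qquad\beta=\frac{2a}{a+\lambda}.$$
Since $\log\frac{\sigma+1}{\sigma-1}>2/\sigma$, we have
$$a+\lambda>1,\qquad1+\sigma^{-2}<\beta<2.\tag{4}$$

**Proposition 4.** *Fix $s>0$.*

1. *For every $b<\beta$, some table has $D_M=O(M^{-b})$. It can be chosen so that $S_M$ lies in a centered equidistant constellation with $o(M)$ points.*
2. *For $b>\beta$, no real table has $D_M=O(M^{-b})$ as $M$ runs through all integers.*

**Proposition 5.** *Fix $s>0$ and let $\beta'=4a/(1+a+\lambda)$. Then $\beta'>\beta$. For every $b<\beta'$, there are mappings of size $M$, not required to be nested, with gap $O(M^{-b})$.*

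The exponent $\beta$ balances two effects. A constellation of peak amplitude $A$ has a gap of at least about $e^{-aA^2}$. Appending one point at amplitude $A$ disturbs the output by about $e^{\lambda A^2}/M^2$.

## VI. Optimal Nested Mapping for AWGN

Implied constants may depend on $s$. Let $\gamma$ denote the standard normal law and its density. Let $Q=\mathcal N(0,1+s)$, with density $q$. For a signed input measure $\mu$ with output density $\mu W$, put
$$\|\mu\|^2=\int\frac{(\mu W)^2}q\,dy.$$
For a probability measure $P$, let $D(P)=\mathbb D(PW\|Q)\le\|P-\gamma\|^2$. If $P$ has unit power, $D(P)$ is its gap to capacity.

### A. Diagonalizing the Channel

We use standard facts on Gauss quadrature and on the orthonormal Hermite functions $\psi_k(t)\propto H_k(t)e^{-t^2/2}$ [16]. In particular, $|\psi_k|\le1$,
$$t\psi_k=\sqrt{\tfrac{k+1}2}\,\psi_{k+1}+\sqrt{\tfrac k2}\,\psi_{k-1},\tag{5}$$
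and Mehler's formula states that for $0<z<1$,
$$\sum_kz^k\psi_k(t)\psi_k(u)=\frac1{\sqrt{\pi(1-z^2)}}\exp\frac{4ztu-(1+z^2)(t^2+u^2)}{2(1-z^2)}.$$
Set $\kappa=(1+s)/\sigma$ and $z=e^{-\tau}=\sqrt{(\sigma-1)/(\sigma+1)}$, so that $a=\kappa\tau$. Define
$$f_k(x)=e^{x^2/2}\psi_k(\sqrt\kappa\,x),\qquad e_k(y)=\frac{\psi_k(y/\sqrt{2\kappa})}{(2\kappa)^{1/4}\sqrt{q(y)}}.$$
The $e_k$ form an orthonormal basis of $L^2(Q)$. Comparing exponents with Mehler's formula gives $W(y|x)=c_sq(y)\sum_kz^kf_k(x)e_k(y)$ for a constant $c_s>0$. Hence
$$\int e_k\,\mu W\,dy=c_sz^k\int f_k\,d\mu,\qquad\|\mu\|^2=c_s^2\sum_kz^{2k}\Big(\int f_k\,d\mu\Big)^2.\tag{6}$$
Mehler's formula with parameter $z^2$ shows that $\sum_kz^{2k}e_k(y)^2$ is constant in $y$. Thus $\sup|e_k|=O(z^{-k})$.

For the point mass $\delta_x$, a Gaussian integral gives
$$\|\partial_x^i\delta_x\|=O\big((1+|x|)^ie^{\lambda x^2/2}\big),\qquad i=0,1,2.\tag{7}$$

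Finally, let $p=PW$ and write $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$. Since $\int(\sqrt p-\sqrt q)^2\le D(P)$, every bounded function $F$ satisfies
$$\Big|\int F\,(p-q)\,dy\Big|\le2\sqrt{D(P)}\,\|F\|_{L^2(Q)}+D(P)\sup|F|.\tag{8}$$

### B. Construction

**Lemma 2.** *Let $n$ be large, $A^2=4(n-1)/\kappa$, and $0\le\eta\le n^{-2}\gamma(A)$. There is a probability measure $\mu$ on $[-A,A]$ with*
$$\|\mu-\gamma\|=O(n^{5/2}e^{-aA^2/2}).$$
*It consists of a constant density $(1+o(1))\eta$ and $n$ atoms, where an atom at $x$ has mass $O(n^{3/2}e^{-x^2/2})$.*

*Proof.* Let $\gamma'=\gamma-\eta\mathbf 1_{[-A,A]}$. Take the $n$-point Gauss rule, with nodes $\xi_i$ and weights $w_i$, for the weight $e^{-(\kappa-1)x^2/2}\gamma'(x)$. Put
$$\nu=\sum_iw_ie^{(\kappa-1)\xi_i^2/2}\delta_{\xi_i}.$$
Exactness of the rule gives $\int f_k\,d(\nu-\gamma')=0$ for $k<2n$.

In the variable $t=x\sqrt{\kappa/2}$, the weight lies between $(1-n^{-2})e^{-t^2}$ and $e^{-t^2}$, up to a common constant. The extreme nodes are the extreme values of the weighted quotient $\int tR^2/\int R^2$ over polynomials $R$ of degree below $n$. For the weight $e^{-t^2}$, (5) bounds this quotient in modulus by $\sqrt{(n-1)/2}+\sqrt{(n-2)/2}$. The perturbation changes it by $O(n^{-3/2})$. All nodes therefore satisfy $t^2\le2n-2$, that is, $|\xi_i|\le A$.

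A Gauss weight is the minimum of the weighted integral of $R^2$ over those $R$ that equal 1 at its node. So $w_i=O\big(e^{-t_i^2}/\sum_{j<n}\psi_j(t_i)^2\big)$.

To bound the sum from below, let $\psi=\psi_{n-1}$. From $\psi''=(t^2-2n+1)\psi$, the function $\psi^2+\psi'^2/(2n-1-t^2)$ is nondecreasing in $|t|$ for $t^2\le2n-2$. Its value at zero is of order $n^{-1/2}$. As $\psi'=\sqrt{2n-2}\,\psi_{n-2}-t\psi$, the function is at most $O(n)(\psi_{n-1}^2+\psi_{n-2}^2)$ on this range. The sum is thus at least of order $n^{-3/2}$, which gives the stated masses.

It follows that $\int f_k\,d\nu=O(n^{5/2})$ for all $k$. Also, $\int|f_k|\,d\gamma'=O(\int|\psi_k|)=O(\sqrt{k+1})$, by (5) and the Cauchy–Schwarz inequality. Now (6) gives $\|\nu-\gamma'\|=O(n^{5/2}z^{2n})$. The total mass of $\nu+\eta\mathbf 1_{[-A,A]}$ differs from 1 by at most this norm, and normalizing yields $\mu$. ∎

In the next two proofs, it suffices to bound $\|P-\gamma\|^2$ for the unscaled input law $P$. To see this, run the construction for a slightly larger ratio $s'>s$. The power $m$ of $P$ tends to 1. The gap of the rescaled law at ratio $s'm$ is at most $D(P)$ computed at $s'$, because the centered Gaussian with matching second moment minimizes the relative entropy. By data processing, the gap at $s\le s'm$ is no larger. Both exponents are continuous in $s$.

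*Proof of Prop. 4, part 1.* The algorithm of [1] takes a target pmf $t$ with $n$ entries. It repeatedly increases the count $c_i$ with the smallest increment $\phi(c_i+1)-\phi(c_i)-\log t_i$. This increment equals $1+\log(\zeta/t_i)$ for some $\zeta\in(c_i,c_i+1)$. If $1+\log\rho$ is the increment chosen in step $K$, then $|c_i-\rho t_i|\le1$ for all $i$ after that step. Hence $|K-\rho|\le n$ and
$$\sum_i|c_i-Kt_i|\le2n.\tag{9}$$

For large $j$, we fill positions $2^j,\dots,2^{j+1}-1$ of the table as follows. The finitely many earlier positions are set to zero.

**Algorithm 2.**

1. Take $\mu$ from Lemma 2 with $\eta=0$ and $aA^2=\beta j\log2+O(1)$.
2. Round its atoms to multiples of $2^{-\lceil j\beta/2\rceil}$. Call the resulting pmf $t$.
3. Append the first $2^j$ choices of the algorithm of [1] for the target $t$.

Here $n=O(j)$. By Lemma 2, (7), and $\lambda<1$, we have $\|t-\gamma\|\le j^{O(1)}2^{-j\beta/2}$. By (7) and (9), the first $K\le2^j$ entries $x$ of the block satisfy
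$$\Big\|\sum\delta_x-K\gamma\Big\|\le j^{O(1)}\big(2^{j(1-\beta/2)}+e^{\lambda A^2/2}\big)\le j^{O(1)}2^{j(1-\beta/2)},$$
since $\lambda\beta/(2a)=1-\beta/2$. Summing over blocks shows that the input law $P$ of $S_M$ has $\|P-\gamma\|^2\le L^{O(1)}M^{-\beta}$.

The grids refine each other. Thus $S_M$ lies in a centered equidistant constellation with $O(M^{\beta/2}\sqrt L)=o(M)$ points. ∎

*Proof of Prop. 5.* The inequality $\beta'>\beta$ is equivalent to $a+\lambda>1$.

Take $\mu$ from Lemma 2 with $\eta=n^{-2}\gamma(A)$. Cut $\mu$ into $M$ consecutive pieces of mass $1/M$, splitting atoms where necessary. Replace each piece by its centroid, as is done for the Gaussian law in [17]. The pieces have lengths $l_i=O(1/(M\eta))$, and $\sum l_i\le2A$. Taylor's formula and (7) give
$$\|P-\mu\|\le n^{O(1)}e^{\lambda A^2/2}\frac1M\sum_il_i^2\le n^{O(1)}M^{-2}e^{(1+\lambda)A^2/2}.$$
With $(1+a+\lambda)A^2=4L+O(1)$, we obtain $\|P-\gamma\|^2\le L^{O(1)}M^{-\beta'}$. ∎

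### C. Converse

A growing gain can push early table entries outward. We therefore need an amplitude bound that tolerates finitely many exceptional points.

**Lemma 3.** *Fix an integer $K$ and positive numbers $b$ and $c_0<b/a$. For large $M$, no law $P$ with $D(P)\le M^{-b}$ is supported on the union of $\{x^2\le c_0L\}$ and $K$ further points.*

*Proof.* Suppose $P$ is such a law. Choose $c_1$ with $\kappa c_0/4<c_1<b/(4\tau)$, and let $n=\lfloor c_1L\rfloor$. By (6) and (8), there is an $\epsilon>0$ such that
$$\int f_k\,d(P-\gamma)=O\big(z^{-k}M^{-b/2}+z^{-2k}M^{-b}\big)=O(M^{-\epsilon}),\qquad k\le2n.\tag{10}$$

Again let $t=x\sqrt{\kappa/2}$. Choose $K+1$ disjoint, non-adjacent blocks of $\lfloor\sqrt n\rfloor$ consecutive indices in $[n-O(\sqrt n),n-1]$. Let $u_i$ be the normalized sum of the $\psi_j$ in block $i$. By (5), $\int tu_iu_l\,dt$ is zero for $i\ne l$ and equals $(1-o(1))\sqrt{2n}$ for $i=l$.

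Some unit vector $u$ in the span of the $u_i$ vanishes at the $K$ exceptional points. By the Cauchy–Schwarz inequality, $\int t^2u^2\,dt\ge(2-o(1))n$. Consider
$$F(x)=e^{x^2/2}\big(t^2-\kappa c_0L/2\big)\,u(t)^2.$$
Then $\int F\,dP\le0$, while $\int F\,d\gamma\to\infty$ by the choice of $c_1$.

On the other hand, $e^{-x^2/2}F$ is $e^{-\kappa x^2/2}$ times a polynomial of degree at most $2n$. Its $L^2(\mathbb R)$ norm is $n^{O(1)}$, by (5) and $|\psi_j|\le1$. So $F$ is a combination of $f_0,\dots,f_{2n}$ with coefficients bounded by $n^{O(1)}$. By (10), $\int F\,d(P-\gamma)\to0$, a contradiction. ∎

*Proof of Prop. 4, part 2.* Suppose such a table exists. After decreasing $b$, we may assume $\beta<b<2$ and $D_M\le M^{-b}$ for all large $M$.

*Step 1: all entries.* Let $\xi=\Delta_Mx_i$ with $i\le M$. The event $|Y|\ge\sqrt s|\xi|$ has probability at least $1/(2M)$. By (8) and $b>1$, its probability under $Q$ is at least $1/(8M)$ for large $M$. Hence
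$$s\xi^2\le2(1+s)L+O(1).\tag{11}$$

*Step 2: the newest entry.* Let $\xi=\Delta_Mx_M$. By the power normalization and (11),
$$\frac{\Delta_M^2}{\Delta_{M-1}^2}=\frac{M-\xi^2}{M-1}=1+O(L/M).$$
Let $E$ be the unit interval centered at $2(1+s)\sqrt s\,\xi/\sigma^2$. Let $p_M$ and $p_{M-1}$ be its output probabilities under the two rescaled prefixes. All rescaled entries and all $y\in E$ are $O(\sqrt L)$. The change of gain therefore multiplies each transition density on $E$ by $1+O(L^2/M)$, so
$$W(E|\xi)=Mp_M-(M-1)p_{M-1}\big(1+O(L^2/M)\big).$$
Applying (8) to both probabilities and using $b<2$, we get
$$W(E|\xi)=O\big(M^{1-b/2}\sqrt{Q(E)}+M^{1-b}\big).\tag{12}$$
Direct evaluation gives
$$\log W(E|\xi)=-\frac{s\xi^2}{2\sigma^4}+O(\sqrt L),\qquad\log Q(E)=-\frac{2(1+s)s\xi^2}{\sigma^4}+O(\sqrt L).$$
By (11), $W(E|\xi)\ge M^{-(1+s)/\sigma^4-o(1)}$. By (4), $(1+s)/\sigma^4<\sigma^{-2}<b-1$. The last term of (12) is thus negligible, and (12) becomes
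$$\lambda\Delta_M^2x_M^2\le(2-b+o(1))L.\tag{13}$$

*Step 3: the gain.* Since $b>\beta$, we can choose $(2-b)/\lambda<c_2<c_0<b/a$. Let $G_M=\Delta_M^2/\log M$. By (13), there is a $K$ such that $x_i^2\le c_2/G_i$ for all $i>K$.

The sequence $G_M$ is bounded, by (11) applied to a fixed nonzero entry. After enlarging $K$ if necessary, there are infinitely many $M$ with
$$G_M\le\frac{c_0}{c_2}\min_{K<i\le M}G_i.$$
Indeed, if $\liminf G_M=0$, take record minima. Otherwise, take $K$ large and a subsequence along which $G_M$ tends to its lower limit.

For these $M$, we have $\Delta_M^2x_i^2\le c_0L$ whenever $K<i\le M$. This contradicts Lemma 3. ∎

### D. Numerical Values

| Signal-to-noise ratio | Optimal nested exponent $\beta$ | Exponent $\beta'$ without nesting |
|---|---|---|
| $-10$ dB | 1.898 | 2.355 |
| $0$ dB | 1.390 | 1.453 |
| $5$ dB | 1.160 | 1.176 |

The exponent $\beta$ tends to 2 as $s\to0$ and to 1 as $s\to\infty$. The value $\beta'$ only serves to separate the two problems and is not claimed to be optimal.

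### E. Conclusions

Nesting is free for relative entropy, but it has a price in mutual information. On channels with finite alphabets, the worst-case price of serving all sizes with one table lies between $0.318$ and $0.887$ nats. We have not determined its exact value. Each instance of Prop. 2 gives a lower bound on it.

On the AWGN channel, nesting lowers the exponent at every signal-to-noise ratio. Even so, $\beta>1$, so one table on equidistant constellations approaches capacity faster than the $1/M$ benchmark considered in [1].
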